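\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\define}{\buildrel \Delta \over =}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Which Graphs Make Good Trellis Coded Quantizers?\\
A Spectral Criterion and a Half-Rate Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G_1,G_2,\ldots$ be finite directed graphs, strongly connected and aperiodic, with $2^R$ edges leaving each vertex. Labelling the edges of $G_N$ turns it into a trellis coded quantizer of rate $R$. We ask how small the choice of labels can make the distortion. For a finite-alphabet memoryless source whose distortion-rate function $D(\cdot)$ is still above its minimum at $R$, the best labellings approach $D(R)$ if and only if the graphs are tree-like, in a sense expressed by Perron eigenvalues. Independent random labels then suffice. Tree-like graphs which also have $2^R$ edges entering each vertex can be labelled to achieve $D(R/2)$ asymptotically, for any stationary ergodic source with finite alphabet, or with finite variance under squared error. The fraction one half is exact for random regular graphs: for each $r>R/2$ there is a source for which, with high probability, no labelling comes close to $D(r)$. For $R\ge2$ and a Gauss--Markov source with correlation tending to one, an optimally labelled large random graph gains 3 dB per bit, where a shift register gains 6.
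\end{abstract}

\section{Introduction}
Let $R$ be a positive integer and let $b=2^R$. By a {\it graph} we mean a finite directed graph, strongly connected and aperiodic, with exactly $b$ edges leaving each vertex. Loops and parallel edges are allowed. The graph is {\it balanced} if exactly $b$ edges also enter each vertex. A {\it labelling} $L$ assigns to each edge $e$ a letter $L(e)$ of a reproduction alphabet $B$.

By a {\it source} we mean a stationary ergodic process $\{X_i\}$ with alphabet $A$, together with a distortion function $d:A\times B\to[0,\infty)$. We allow two kinds. Either $A$ and $B$ are finite and $d$ is arbitrary, or $A=B=\mathbb R$, the variance is finite, and $d$ is squared error. Logarithms have base two, and $D(r)$ is the distortion-rate function. This paper concerns the numbers
\begin{equation}
D(G,L)\define\lim_{n\to\infty}n^{-1}E\left[\min\sum_{i=1}^n d(X_i,L(e_i))\right],
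\qquad D^*(G)\define\inf_L D(G,L),
\end{equation}
where the minimum is over the paths $(e_1,\ldots,e_n)$ of $G$.

These numbers arise in the design of trellis coded quantizers \cite{marcellin}. The pair $(G,L)$ is such a quantizer, its rate is $R$, and $D(G,L)$ is its distortion under Viterbi encoding. Thus $D^*(G)\ge D(R)$. Kieffer and Liao \cite{kieffer} computed $D(G,L)$ exactly for memoryless sources and Hamming distortion. They proposed to look for nearly optimal quantizers by studying how this quantity depends on the labelled graph. Such a search involves two choices, the graph and the labels, and the classical coding theorems make the first choice in advance. Viterbi and Omura \cite{viterbi} used shift-register (de Bruijn) graphs with time-varying labels. Gray \cite{gray} showed that time-invariant labels on these graphs approach $D(R)$ for ergodic sources. The necessary conditions for optimality of Mao, Gray and Linder \cite{mao} also concern shift registers, as do the large quantizers of \cite{qtip}. We know of no earlier result that determines which graphs can be used.

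We prove three theorems about a sequence of graphs $(G_N)$.
\begin{description}
\item[(i)] Let the source be memoryless with finite alphabets, and suppose that $D(R)$ exceeds $D_{\min}\define E\min_y d(X_1,y)$. Then $D^*(G_N)\to D(R)$ if and only if the sequence is tree-like, as defined in Section 2. This condition does not involve the source (Theorem 1).
\item[(ii)] If the sequence is tree-like and balanced, then $\limsup D^*(G_N)\le D(R/2)$ for every source (Theorem 2).
\item[(iii)] For balanced graphs, expansion gives an upper bound on the rate that can be put to use for all sources (Theorem 3).
\end{description}
In Section 5 we show that (ii) and (iii) meet for random balanced graphs. These graphs are as good as shift registers on finite-alphabet memoryless sources. On the worst sources with memory they lose exactly half of their rate, however they are labelled.

Several of our tools are borrowed. Lemma 1 combines the tree coding idea of Jelinek \cite{jelinek}, the soft covering calculation of Wyner \cite{wyner}, and Gray's passage from simulation to source coding \cite{gray}. Counting walks in an expander by products of projections goes back to \cite{aks}. Backhausz and Szegedy \cite{backhausz} showed that the label statistics of random regular graphs are restricted. Collision-free directed graphs and the spectral threshold $\sqrt b$ appear in \cite{llp,parz}, without reference to quantization.

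\section{The Criterion}
Call a vertex $u$ {\it $k$-free} if the paths of lengths $0,1,\ldots,k$ starting at $u$ all end at different vertices. Let ${\cal K}_k$ be the set of vertices that are not $k$-free. Let $M$ be the adjacency matrix of $G$, and obtain $M_k$ from $M$ by halving the rows indexed by ${\cal K}_k$. Put
$$\delta_k(G)\define R-\log(\mbox{spectral radius of }M_k).$$
The sequence $(G_N)$ is {\it tree-like} if $\delta_k(G_N)\to0$ for every $k$.

For a stationary random path $(e_i)$ in $G$, let $V_i$ be the vertex at which $e_i$ ends, and let $h\le R$ be the entropy rate. The variational principle for nonnegative matrices gives
\begin{equation}
\delta_k(G)=\min\{R-h+\Pr[V_0\in{\cal K}_k]\}.\label{var}
\end{equation}
The minimum is over stationary paths. It is attained by a Markov path, in which the law of the next edge depends only on the current vertex. If $G$ is balanced, simple random walk shows that $\delta_k(G)$ is at most the fraction of vertices lying in ${\cal K}_k$.

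In this section the source is i.i.d.\ with finite alphabets and letter probabilities $p(x)>0$. Fix a pair $(X,Y)$ such that $X$ has law $p$, $I(X;Y)\le R$, and $Ed(X,Y)=D(R)$. Let $Q$ be the law of $Y$, and let $W(x|y)=\Pr[X=x|Y=y]$. We write $\KL$ for relative entropy.

\begin{lemma}
Let the labels be independent with law $Q$. There is a constant $c$, depending only on the source and on $R$, such that for all $G$ and $k$,
$$E\,D(G,L)\le D(R)+c\,(\delta_k(G)+k^{-1/2})^{1/2}.$$
\end{lemma}

{\it Proof.} Take a Markov path attaining (\ref{var}), independent of $L$. Given the path and $L$, draw letters $X_i'$ independently from $W(\cdot|L(e_i))$. Averaged over $L$, we have $Ed(X_i',L(e_i))=D(R)$. Let $P_{L,v}$ be the law of $X'=(X_1',\ldots,X_k')$ given $L$ and $V_0=v$.

Condition on $V_0=v$, where $v$ is $k$-free. Let $\nu(\gamma)$ be the conditional probability of a path $\gamma$ from $v$, and put
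$$\nu_s=\nu(e_1,\ldots,e_s),\qquad
\Lambda_s=\prod_{i=1}^s\frac{W(X_i'|L(e_i))}{p(X_i')},\qquad 0\le s\le k.$$
We have
$$\frac{P_{L,v}(X')}{p^k(X')}=\sum_{\gamma=(f_1,\ldots,f_k)}\nu(\gamma)\prod_{i=1}^k\frac{W(X_i'|L(f_i))}{p(X_i')}.$$
Once $\gamma$ leaves $(e_1,\ldots,e_k)$, its edges are distinct and do not lie on that path. Averaging over their labels replaces each corresponding factor by $1$. Jensen's inequality therefore gives
\begin{align*}
E\,\KL(P_{L,v}\|p^k)&\le E\log\sum_{s=0}^k\nu_s\Lambda_s\\
&\le E\max_s\log(b^{-s}\Lambda_s)+E\log(b^k\nu_k)+E\log\sum_{s=0}^k\frac{b^s\nu_s}{b^k\nu_k}.
\end{align*}
The sequence $\log(b^{-s}\Lambda_s)$ is a random walk with bounded i.i.d.\ steps of mean $I(X;Y)-R\le0$. By Doob's inequality the first term is $O(\sqrt k)$. The third term is at most $\log(k+1)$, because $E[\nu_s/\nu_k]\le b^{k-s}$. The second term is nonnegative for every vertex $v$, free or not, and its average over $V_0$ is $k(R-h)$.

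For $v\in{\cal K}_k$ we use the bound $\KL(P_{L,v}\|p^k)\le k\log(1/\min_x p(x))$. Altogether, for a constant $c'$,
\begin{equation}
k^{-1}E\,\KL(P_{L,V_0}\|p^k)\le c'(\delta_k(G)+k^{-1/2}).\label{soft}
\end{equation}

Now fix $L$ and let $n$ be a multiple of $k$. By the chain rule, convexity and the Markov property, the law $P$ of $(X_1',\ldots,X_n')$ satisfies
$$n^{-1}\KL(P\|p^n)\le k^{-1}E[\KL(P_{L,V_0}\|p^k)\,|\,L].$$
Marton's inequality \cite{marton} couples $P$ with $p^n$ so that the expected fraction of differing coordinates is at most $(n^{-1}\KL(P\|p^n))^{1/2}$. Encode the true source by the path coupled to it in this way. Each differing coordinate costs at most $\max d$. Averaging over $L$ and using (\ref{soft}) finishes the proof.\medskip

For the opposite direction, let ${\cal E}_T$ be the set of vertices from which two different paths of the same length $T$ lead to a common vertex. These sets increase with $T$.

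\begin{lemma}
Suppose that $D(R)>D_{\min}$. There are constants $\lambda\ge0$ and $\theta>0$, depending only on the source and on $R$, with the following property. If $D(G,L)=D(R)+\epsilon$, then some stationary path in $G$ satisfies, for every $T$,
\begin{eqnarray}
TR-H(e_1,\ldots,e_T|V_0)&\le&\lambda T\epsilon,\label{unif}\\
\Pr[V_0\in{\cal E}_T]&\le&\lambda T\epsilon\,\theta^{-T}.\label{diamond}
\end{eqnarray}
\end{lemma}

{\it Proof.} Since $D(R)>D_{\min}$, the dual form of the rate-distortion function \cite[Section 2.5]{berger} supplies $\lambda\ge0$ and a positive function $f$ on $A$ such that $E\log f(X)=R+\lambda D(R)$ and
$$w(x|y)\define p(x)f(x)2^{-\lambda d(x,y)}\quad\mbox{satisfies}\quad\sum_xw(x|y)\le1,\quad y\in B.$$
Put $\theta=b^{-1}\min_{x,y}w(x|y)$.

Order the edges of $G$. Call a path {\it canonical} for a source word if, among the paths with the same length and endpoints, it is the lexicographically first one of least distortion. Encode $X_1,\ldots,X_n$ by the lexicographically first optimal path. Every segment of this path is canonical, since otherwise it could be replaced. Average the joint law over shifts and take a weak limit point as $n\to\infty$. We obtain a stationary process $(X_i,e_i)$ in which $\{X_i\}$ is the source, $Ed(X_1,L(e_1))=D(G,L)$, and every segment is almost surely canonical.

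For each vertex $v$, define a measure on pairs consisting of a word of length $T$ and a path of length $T$ from $v$ by
$$m_v(x_1^T,e_1^T)=b^{-T}\prod_{i=1}^Tw(x_i|L(e_i)).$$
Its mass is at most $1$. Let $P_v$ be the law of $(X_1^T,e_1^T)$ given $V_0=v$. From the definition of $w$,
$$E\,\KL(P_{V_0}\|m_{V_0})=TH(X_1)-H(X_1^T,e_1^T|V_0)+\lambda T\epsilon\le\lambda T\epsilon.$$
The inequality holds because $V_0$ is determined by the past, so that the conditional entropy is at least $T$ times the entropy rate of $(X_i,e_i)$.

Summing out $x_1^T$ with the log-sum inequality gives (\ref{unif}). If $v\in{\cal E}_T$, then some pair $(x_1^T,e_1^T)$ starting at $v$ is not canonical. The support of $P_v$ then has $m_v$-mass at most $1-\theta^T$, and so $\KL(P_v\|m_v)\ge\theta^T$. For all other $v$ this quantity is nonnegative. This proves (\ref{diamond}).

\begin{theorem}
Let the source be i.i.d.\ with finite alphabets, and suppose that $D(R)>D_{\min}$. For any sequence of graphs $(G_N)$, the following are equivalent.
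\begin{description}
\item[(a)] The sequence is tree-like.
\item[(b)] With independent labels of law $Q$, $E\,D(G_N,L)\to D(R)$.
\item[(c)] $D^*(G_N)\to D(R)$.
\end{description}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) also hold when $D(R)=D_{\min}$.
\end{theorem}

{\it Proof.} Lemma 1 and the bound $D^*(G)\ge D(R)$ give (a)$\Rightarrow$(b)$\Rightarrow$(c). Assume (c), and apply Lemma 2 to optimal labellings of the $G_N$. The resulting stationary paths have $h\to R$, and $\Pr[V_0\in{\cal E}_T]\to0$ for every $T$. By (\ref{var}), it remains to prove that $\Pr[V_0\in{\cal K}_k]\to0$ for every $k$.

Suppose this fails for some $k$. Along a subsequence there are then fixed lengths $0\le s<s'\le k$ and vertex sets $U$, with $\Pr[V_0\in U]$ bounded away from zero, such that each $u\in U$ starts two paths $\pi_u,\pi_u'$ of lengths $s,s'$ with a common endpoint. Since $b\ge2$, there is an edge $f_u$ leaving that endpoint such that $\pi_uf_u$ is not an initial segment of $\pi_u'$.

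Mark a time $t$ if $V_t=u\in U$ and the path continues along $\pi_uf_u$. By (\ref{unif}) and Pinsker's inequality, a given time is marked with probability at least $b^{-k}\Pr[V_0\in U]-o(1)$. This is eventually at least $2a$, for some constant $a>0$. Let $J=\lceil1/a\rceil$. The expected number of marks among the times $0,k,\ldots,(J-1)k$ is at least $2aJ$. Hence there are two or more marks with probability at least $2a-1/J\ge a$.

On that event the path from $V_0$ has an initial segment $\omega\pi_uf_u\omega'$, of length at most $(J-1)k$, which ends at some $u'\in U$. The two paths
$$\omega\,\pi_uf_u\,\omega'\,\pi'_{u'}\qquad\mbox{and}\qquad\omega\,\pi'_uf_u\,\omega'\,\pi_{u'}$$
are different. They have the same endpoint and the same length, which is at most $Jk$. Thus $\Pr[V_0\in{\cal E}_{Jk}]\ge a$, a contradiction.

\section{The Construction}
We now write an arbitrary block code of rate below $R/2$ onto a balanced graph with few collisions. The plan is to select a set of vertices, called roots, of density slightly below $b^{-k}$. About $b^k$ of the paths of length $2k$ from a root end at another root. The roots are sparse enough that the first half of such a path can be labelled according to where it starts, and the second half according to where it ends. The path thus carries about $kR$ bits in $2k$ steps.

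We use three standard facts \cite{alon,jlr}.
\begin{description}
\item[Chernoff bounds.] Let $Y$ be a sum of independent variables in $[0,g]$. Then $\Pr[Y\ge t]\le2^{-t/g}$ for $t\ge6EY$. If $g=1$, then $Y$ lies in $[\frac34EY,2EY]$ except with probability at most $2\exp(-EY/32)$.
\item[Local lemma.] Suppose that each of finitely many events is determined by some independent variables, has probability at most $P$, and shares variables with at most $K$ of the others. If $3P(K+1)\le1$, then with positive probability none of them occurs.
\item[Janson's inequality.] Let each event $A_\gamma$ be an intersection of members of one family of independent events. Put $\mu=\sum\Pr[A_\gamma]$. Let $\Sigma$ be the sum of $\Pr[A_\gamma\cap A_{\gamma'}]$ over ordered pairs having a member in common, including the pairs $\gamma=\gamma'$. Then the probability that no $A_\gamma$ occurs is at most $\exp(-\mu^2/(2\Sigma))$.
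\end{description}

Fix a code ${\cal C}\subset B^m$ with $\kappa<b^{m/2}$ words. Fix $0<\epsilon\le1/20$ so small that $\kappa^2\le b^{(1-5\epsilon)m}$. Let $k=Jm$ be a large multiple of $m$. Throughout this section, how large $k$ must be depends only on $b$, ${\cal C}$ and $\epsilon$. Let $G$ be a balanced graph satisfying
\begin{equation}
2^{-2k\delta_{3k}(G)}\ge1-\epsilon.\label{hyp}
\end{equation}
A path of length $2k$ will be called {\it long}.

The encoder must not become trapped where $G$ has collisions. To prevent this we use a positive right Perron eigenvector $\phi$ of $M_{3k}$. The {\it gain} of a path from $u$ to $v$ is $\phi(v)/\phi(u)$. Call $u$ {\it rising} if some long path from $u$ has gain at least $3/2$, and {\it level} otherwise. For a level vertex $u$, let $\Gamma_u$ be the set of long paths from $u$ with gain at least $1-2\epsilon$.

\begin{lemma}
Every level vertex $u$ is $3k$-free and has $|\Gamma_u|\ge\epsilon b^{2k}$.
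\end{lemma}

{\it Proof.} By the eigenvector equation, the average gain of the edges leaving a vertex is $2^{-\delta_{3k}(G)}$ if the vertex is $3k$-free, and twice that otherwise. By (\ref{hyp}), the average gain of the long paths from $u$ is therefore at least $1-\epsilon$. If $u\in{\cal K}_{3k}$, it is at least $2(1-\epsilon)>3/2$, and $u$ is rising. If $u$ is level and $|\Gamma_u|=tb^{2k}$, then $1-\epsilon\le\frac32t+(1-t)(1-2\epsilon)$. This forces $t\ge\epsilon$.\medskip

Call two vertices {\it near} each other if a path of length at most $k$ leads from one of them to the other. The {\it zone} $Z(\gamma)$ of a long path is the set of vertices near some vertex of $\gamma$. Put
$$\zeta=4(2k+1)b^k,\qquad\tau=b^{-\epsilon k},\qquad\alpha=b^{-(1+4\epsilon)k}.$$
Since $G$ is balanced, each vertex is near at most $4b^k$ vertices, and it occupies a given position in exactly $b^{2k}$ long paths. Hence $|Z(\gamma)|\le\zeta$, and each vertex lies in the zones of at most $\zeta b^{2k}$ long paths.

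Let ${\cal R}(u)$ be the set of vertices $z\ne u$ that lie in the zones of at least $\tau b^{2k}$ long paths from $u$. The two bounds just obtained give
\begin{equation}
|{\cal R}(u)|\le\zeta/\tau,\qquad|\{u:z\in{\cal R}(u)\}|\le\zeta/\tau.\label{rival}
\end{equation}
Suppose that a set $S$ of {\it roots} has been chosen. A root $u$ is {\it isolated} if ${\cal R}(u)\cap S=\emptyset$. A long path $\gamma$ from a level vertex $u$ to a vertex $v$ is {\it clean} if $Z(\gamma)\cap S=\{u,v\}$.

\begin{lemma}
If $k$ is large, $S$ can be chosen as follows. For every level vertex $u$, the set $\Gamma_u$ contains at least $\frac\epsilon2b^{(1-4\epsilon)k}$ paths which end at isolated roots and which, if $u$ is itself an isolated root, are clean.
\end{lemma}

{\it Proof.} Put each vertex in $S$ independently with probability $\alpha$. Fix a level vertex $u$. The paths of $\Gamma_u$ have distinct endpoints. Let $T$ be the set of these endpoints, and let $\gamma_v$ be the path ending at $v\in T$. Define
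$$F(v)={\cal R}(v)\cup\bigl(Z(\gamma_v)\setminus({\cal R}(u)\cup\{u,v\})\bigr).$$
If $v\in S$ and $F(v)\cap S=\emptyset$, then $\gamma_v$ has the required properties. Put $\mu=\alpha|T|\ge\epsilon b^{(1-4\epsilon)k}$. We will show that, except with probability $2^{-k^2}$, there are at least $\mu/2$ such $v$.

Note that $v\notin F(v)$ and $|F(v)|\le2\zeta/\tau$. By (\ref{rival}) and the definition of ${\cal R}(u)$, any vertex $z$ lies in at most $\zeta/\tau+\tau b^{2k}\le2\tau b^{2k}$ of the sets $F(v)$. Put $g=12\alpha\tau b^{2k}=12b^{(1-5\epsilon)k}$. Let $\Omega$ be the event that
$$\tfrac34\mu\le|T\cap S|\le2\mu,\qquad|\{v\in T\cap S:z\in F(v)\}|\le g\quad\mbox{for all }z.$$
By the Chernoff bounds, $\Omega$ fails with probability at most
$$2\exp(-\mu/32)+(2\zeta/\tau)b^{2k}2^{-g}.$$

Let $Y$ count the pairs $(v,z)$ with $v\in T\cap S$ and $z\in F(v)\cap S$. Colour the vertices red or blue by independent fair coins, and let $Y'$ count those pairs in which $v$ is red and $z$ is blue. We have $Y'\le Y$ and $E[Y'|S]=Y/4$, so $\Pr[Y'\ge Y/8\,|\,S]\ge1/7$. It follows that
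$$\Pr[\Omega,\ Y\ge\mu/4]\le7\Pr[\Omega,\ Y'\ge\mu/32].$$
Condition on the colours and on the red part of $S$, in any way compatible with $\Omega$. Then $Y'$ is a sum of independent terms in $[0,g]$, one for each blue vertex. Its mean is at most
$$\alpha\cdot2\mu\cdot2\zeta/\tau=16(2k+1)b^{-3\epsilon k}\mu\le\mu/192.$$
Hence $\Pr[\Omega,\ Y\ge\mu/4]\le7\cdot2^{-\mu/(32g)}$, and here $\mu/g\ge\epsilon b^{\epsilon k}/12$.

For large $k$, these failure probabilities add up to at most $2^{-k^2}$. When $\Omega$ holds and $Y<\mu/4$, at least $\mu/2$ vertices $v$ qualify.

The failure event for $u$ depends only on vertices within distance $5k$ of $u$ in the underlying undirected graph, whose degrees are at most $2b$. It therefore shares variables with at most $(2b)^{10k+1}$ other failure events. The local lemma completes the proof.\medskip

Fix such a set $S$, and put $i_0=\lceil5\epsilon J\rceil$.

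\begin{lemma}
If $k$ is large, $G$ has a labelling by letters occurring in ${\cal C}$ with the following property. Let $u$ be a level isolated root, and let $c_1,\ldots,c_{2J}\in{\cal C}$. Then some path in $\Gamma_u$ ends at an isolated root and has labels that agree with the concatenation $c_1\cdots c_{2J}$ outside the first $i_0m$ places.
\end{lemma}

{\it Proof.} We first determine how clean paths can overlap. Let $\gamma$ run from $u$ to $v$ and $\gamma'$ from $u'$ to $v'$, both clean. Suppose that edge number $t$ of $\gamma$ is edge number $t'$ of $\gamma'$, and let $y$ be the endpoint of this edge. Recall that $u$ is $3k$-free.
\begin{description}
\item[(a)] Suppose $t'\le k$. Then $u'\in Z(\gamma)$, so $u'\in\{u,v\}$. If $u'=v$, there are paths from $u$ to $y$ of lengths $t$ and $2k+t'$, which is impossible. Hence $u'=u$. By freeness, $t'=t$ and the first $t$ edges of $\gamma$ and $\gamma'$ coincide.
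\item[(b)] Suppose $t'>k$. Then $v'\in Z(\gamma)$, so $v'\in\{u,v\}$. Following $\gamma$ up to $y$ and $\gamma'$ afterwards gives a path from $u$ to $v'$ of length between $1$ and $3k$. By freeness, $v'=v$ and this path is $\gamma$. Hence $t'=t$, and $\gamma$ and $\gamma'$ coincide from edge $t$ onward.
\end{description}

Cut each clean path into $2J$ blocks of $m$ edges. The {\it anchor} of block $j$ is its first vertex if $j\le J$, and its last vertex if $j>J$. For every $j$ and every vertex $y$, draw an independent uniform word $c(j,y)\in{\cal C}$. Label block $j$ of each clean path with $c(j,y)$, where $y$ is its anchor. By (a) and (b), no edge receives conflicting labels. Give the remaining edges any letter occurring in ${\cal C}$.

Now fix $u$ and $c_1,\ldots,c_{2J}$ as in the statement, and let ${\cal P}\subset\Gamma_u$ be the set of clean paths ending at isolated roots. For $\gamma\in{\cal P}$, let $A_\gamma$ be the event that block $j$ of $\gamma$ is labelled $c_j$ for all $j>i_0$. This is an intersection of some of the independent events $\{c(j,y)=c_j\}$. Its probability is $P=\kappa^{-(2J-i_0)}$.

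Two different members of ${\cal P}$ cannot share their first $k$ edges, since the endpoint of one would then lie in the zone of the other. Suppose that they share exactly $i$ complete initial blocks, where $i<J$. By freeness, their $j$th anchors are equal precisely when $j\le i+1$. Their events thus have a member in common only if $i\ge i_0$, and in that case the joint probability is $P^2\kappa^{i+1-i_0}$. Because a member of ${\cal P}$ is determined by its first $k$ edges, each $\gamma$ has at most $b^{k-im}$ such partners.

In Janson's inequality we therefore have $\mu=|{\cal P}|P$ and
$$\frac{\Sigma}{\mu^2}\le\frac1{|{\cal P}|}\left(\kappa^{2J}+\sum_{i=i_0}^{J-1}b^{k-im}\kappa^{i+1-i_0}\right)
\le\frac{(1+J\kappa)b^{(1-5\epsilon)k}}{|{\cal P}|}\le\frac2\epsilon(1+J\kappa)b^{-\epsilon k}.$$
The last step uses Lemma 4. There are at most $b^k$ choices of $c_1,\ldots,c_{2J}$. For large $k$, the probability that the conclusion fails at $u$ for some choice is thus at most $2^{-k^2}$. This event depends only on words attached to vertices within distance $2k$ of $u$. The local lemma applies as before.

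\begin{theorem}
Let $(G_N)$ be a tree-like sequence of balanced graphs. For every source,
$$\limsup_{N\to\infty}D^*(G_N)\le D(R/2).$$
\end{theorem}

{\it Proof.} Let $\eta>0$. The function $D$ is continuous at $R/2$. By the block coding theorem for stationary ergodic sources \cite[Chapter 7]{berger}, there is therefore a code ${\cal C}\subset B^m$ with fewer than $b^{m/2}$ words whose expected distortion per letter is at most $D(R/2)+\eta$. Choose $\epsilon$ and $k$ as above. For large $N$, the graph $G_N$ satisfies (\ref{hyp}), and we label it by Lemma 5.

Encode the source with ${\cal C}$. We follow the resulting sequence of codewords in stages of $2k$ letters, starting at any vertex. If a stage begins at $u$, we proceed as follows.
\begin{description}
\item[(i)] If $u$ is rising, take a long path of gain at least $3/2$.
\item[(ii)] If $u$ is level but is not an isolated root, take a path in $\Gamma_u$ to an isolated root, using Lemma 4.
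\item[(iii)] If $u$ is a level isolated root, take the path that Lemma 5 supplies for the next $2J$ codewords.
\end{description}
Suppose that $s'$ of the first $s$ stages have type (i). Gains multiply, so
$$(3/2)^{s'}(1-2\epsilon)^s\le\max\phi/\min\phi.$$
Hence $s'\le6\epsilon s+O(1)$, where the constant depends on $G_N$ but not on the source word. A stage of type (ii) either comes first or follows a stage of type (i). A stage of type (iii) misses at most $i_0m\le6\epsilon k$ letters. Consequently the first $n$ labels differ from the codeword sequence in at most $15\epsilon n+O(1)$ places.

Let $\bar d(x)$ be the largest value of $d(x,y)$ over the letters $y$ occurring in ${\cal C}$. Then $E\bar d(X_1)<\infty$, and for every $t>0$ we have shown that
$$\limsup_N D^*(G_N)\le D(R/2)+\eta+15\epsilon t+E(\bar d(X_1)-t)^+.$$
Let $\epsilon\to0$, then $t\to\infty$, and then $\eta\to0$.

\section{The Converse}
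Let $G$ be balanced, with vertex set ${\cal V}$. The matrix $M$ preserves both the constant vectors and the vectors with sum zero. Let $\sigma_k(G)$ be the larger of $1$ and the Euclidean operator norm of $M^k$ on the latter space. For a sequence of balanced graphs, put
$$\beta\define\inf_k\,k^{-1}\log\limsup_{N\to\infty}\sigma_k(G_N).$$
Then $0\le\beta\le R$. Since $\sigma_{jk}\le\sigma_k^j$, the infimum is approached along arbitrarily large $k$. The limit in $N$ is taken first; de Bruijn graphs of increasing order have $\beta=R$.

The next lemma says that a path has little entropy if it keeps returning to small vertex sets that are cheap to describe. For a given $k$, call a vertex set {\it small} if it has at most $b^{-2k}|{\cal V}|$ elements.

\begin{lemma}
Let $\{S_u\}$ be a countable family of vertex sets, and let $U_0,\ldots,U_{n-1}$ be random indices. Let $\gamma$ be a random path with vertices $V_0,\ldots,V_{nk}$, jointly distributed with these indices. Let $I_j=1$ if $S_{U_j}$ is small and contains $V_{jk}$, and let $I_j=0$ otherwise. Then
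\begin{equation}
\frac{H(\gamma)}{nk}\le\frac{\log|{\cal V}|+H(U_0,\ldots,U_{n-1})}{nk}+\frac{2+\log\sigma_k(G)}k+\frac Rn\sum_{j=0}^{n-1}\Pr[I_j=0].\label{count}
\end{equation}
\end{lemma}

{\it Proof.} Let $\Pi$ be the coordinate projection onto a small set. It shrinks the norm of a constant vector by a factor of at least $b^k$. Splitting a vector into its constant and zero-sum parts gives $\|\Pi M^k\|\le1+\sigma_k\le2\sigma_k$. We also have $\|M^k\|=b^k$.

Condition on all the $U_j$ and $I_j$. Let $\Pi_j$ be the projection onto $S_{U_j}$ if $I_j=1$, and the identity otherwise. The number of possible paths is at most
$${\bf1}^{\top}\Pi_0M^k\Pi_1M^k\cdots\Pi_{n-1}M^k{\bf1}\le|{\cal V}|\,(2\sigma_k)^n\,b^{k|\{j:I_j=0\}|}.$$
The expected logarithm of this number bounds the conditional entropy of $\gamma$. Adding $H(U_0,\ldots,U_{n-1})+n$ for the conditioning variables gives (\ref{count}).\medskip

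By the {\it Gauss--Markov source with correlation $\rho$} we mean the stationary process $X_{i+1}=\rho X_i+\xi_{i+1}$, with independent standard normal $\xi_i$, under squared error.

\begin{theorem}
Let $(G_N)$ be a sequence of balanced graphs, and let $r>\beta$.
\begin{description}
\item[(a)] Let $q$ be an integer with $\log q>R+\beta$. There is a source on $q$ letters, with entropy rate less than $r$, such that under Hamming distortion
$$\liminf_{N\to\infty}D^*(G_N)>0=D(r).$$
\item[(b)] For every $\rho<1$ sufficiently close to $1$, the Gauss--Markov source with correlation $\rho$ has $D^*(G_N)\ge D(r)$ for all large $N$.
\end{description}
\end{theorem}

{\it Proof.} In both parts we apply Lemma 6 to an optimal path $\gamma$ for $X_1,\ldots,X_{nk}$, and let $n\to\infty$.

(a) Choose $h$ and $\eta>0$ such that
$$\beta+4\eta<h<\log q-R,\qquad h+\eta<r.$$
Choose $k$ so that $(2+\log\sigma_k(G_N))/k\le\beta+\eta$ for all large $N$. Let $\{\xi_i\}$ be i.i.d.\ on $\mathbb Z_q$ with entropy $h$. Since $R+h<\log q$, for large $\ell$ there is a set ${\cal T}\subset\mathbb Z_q^\ell$ of typical words with
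\begin{equation}
\Pr[\xi_1^\ell\notin{\cal T}]\le\eta/R,\qquad b^\ell|{\cal T}|q^{-\ell}\le b^{-2k}\eta/R.\label{typ}
\end{equation}
Form a process $\{\Theta_i\}$, independent of $\{\xi_i\}$, by drawing independent uniform words of length $\ell$ and repeating each of them $\lceil\eta^{-1}\log q\rceil$ times. Place the time origin uniformly at random within one such run. This process is stationary and ergodic, with entropy rate at most $\eta$. Our source is
$$X_i=\Theta_i+\xi_i\pmod q.$$
It is stationary and ergodic, and its entropy rate lies in $[h,h+\eta]$.

Fix a labelling of $G_N$ and write $D=D(G_N,L)$. Put $U_j=(\Theta_{jk+1},\ldots,\Theta_{jk+\ell})$. Each $U_j$ is uniform on $\mathbb Z_q^\ell$, and $H(U_0,\ldots,U_{n-1})\le\eta nk+O(1)$. Let $S_u$ consist of the vertices that start a path of length $\ell$ whose label word lies in $u+{\cal T}$. A vertex belongs to at most $b^\ell|{\cal T}|$ of these sets. By (\ref{typ}) and Markov's inequality, $S_{U_j}$ is small except with probability $\eta/R$.

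Apart from a bounded number of final indices $j$, we have $V_{jk}\in S_{U_j}$ unless the next $\ell$ noise letters are atypical or one of the next $\ell$ source letters is reproduced incorrectly. One incorrect letter affects at most $\ell$ indices $j$. Thus (\ref{count}) gives
$$\limsup_n\frac{H(\gamma)}{nk}\le\beta+4\eta+R\ell kD.$$
By Fano's inequality the left side is at least $h-H_2(D)-D\log q$, where $H_2$ is the binary entropy function. Since $h>\beta+4\eta$, the distortion $D$ is bounded below by a positive constant, independent of $L$ and of large $N$.

(b) For $\rho\ge1/2$ the spectral density is at most $1/(2\sin^2(\omega/2))$, whose logarithm is integrable. The reverse water-filling formula \cite[Section 4.5]{berger} then shows that $D(r)\le D_0$ for a constant $D_0$ independent of $\rho\in[1/2,1)$. Choose $\eta>0$ with $\beta+3\eta<r$. Choose $k$, and then an integer $w$, so that for all large $N$,
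$$\frac{6+\frac12\log k+\log\sigma_k(G_N)}k\le\beta+\eta,\qquad\frac{RkD_0}{w^2}\le\eta.$$

Suppose that some labelling has $D(G_N,L)<D(r)$. Put $U_j=\lfloor X_{jk+1}\rfloor$. The variance of $X_{i+k}-X_i$ is $2(1-\rho^k)/(1-\rho^2)\le2k$, so $E(U_{j+1}-U_j)^2\le6k$. The maximum entropy bound for integer variables gives
$$H(U_{j+1}|U_j)\le\tfrac12\log\bigl(2\pi e(6k+\tfrac1{12})\bigr)\le4+\tfrac12\log k.$$
Let $S_u$ consist of the vertices having an outgoing label in $[u-w,u+1+w]$. Each vertex lies in at most $b(2w+2)$ of these sets, so all but at most $b^{2k+1}(2w+2)$ of them are small. The density of $X_i$ is at most $\sqrt{1-\rho^2}$. For $\rho$ close enough to $1$, independently of $N$ and $L$, the set $S_{U_j}$ is therefore small except with probability $\eta/R$.

Moreover $V_{jk}\in S_{U_j}$ unless the error at time $jk+1$ exceeds $w$ in absolute value. Averaged over $j$, the probability of such an error is at most $kD_0/w^2+o(1)$. Now (\ref{count}) gives $\limsup_nH(\gamma)/(nk)\le\beta+3\eta<r$. The converse source coding theorem yields $D(G_N,L)\ge D(r)$, a contradiction.

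\section{Example: random graph}
Let $G_N$ have vertices $1,\ldots,N$. Choose $b$ independent uniform permutations of the vertices, and draw an edge from each vertex to each of its $b$ images. We compute what the best labellings of this graph can do.

A theorem of Bordenave and Collins \cite[Theorem 3]{bordenave} concerns any fixed polynomial in the $b$ permutation matrices, restricted to the zero-sum vectors. It states that the norm converges in probability to the norm of the same polynomial in the generators of a free group, acting in the regular representation. The polynomial $M^k$ is a sum of $b^k$ distinct reduced words of length $k$. By Haagerup's inequality \cite[Lemma 1.4]{haagerup}, the limiting norm of such a sum is at most $(k+1)b^{k/2}$. Also, exposing edges one at a time shows that, for fixed $k$, a given vertex fails to be $k$-free with probability $O(1/N)$.

There are consequently integers $k_N\to\infty$ such that, with probability tending to one,
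\begin{equation}
\sigma_k(G_N)\le(k+2)b^{k/2},\qquad|{\cal K}_k|\le N/k_N,\qquad k=1,\ldots,k_N.\label{good}
\end{equation}
For large $N$, these bounds give $\sigma_k<b^k$ for some $k$. The powers of $b^{-1}M$ then converge to a positive matrix, so $G_N$ is strongly connected and aperiodic.

\begin{theorem}
Let $G_N$ be the random graph above, and let $\epsilon>0$. Each of the following bounds holds with probability tending to one.
\begin{description}
\item[(a)] For any fixed i.i.d.\ source with finite alphabets, $D^*(G_N)\le D(R)+\epsilon$.
\item[(b)] For any fixed source, $D^*(G_N)\le D(R/2)+\epsilon$.
\item[(c)] Given $r>R/2$ and $q>2^{3R/2}$, there are a constant $c>0$ and a source on $q$ letters, with entropy rate less than $r$, for which $D^*(G_N)\ge c$ under Hamming distortion.
\item[(d)] Let $R\ge2$, and fix $\rho<1$ sufficiently close to $1$, depending on $R$ and $\epsilon$. The Gauss--Markov source, for which $D(R)=2^{-2R}$, has $|D^*(G_N)-2^{-R}|\le\epsilon$.
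\end{description}
\end{theorem}

{\it Proof.} List in one sequence all the graphs satisfying (\ref{good}) for large $N$, in order of size. This sequence is balanced and tree-like, and it has $\beta\le R/2$. Theorems 1, 2 and 3(a) give (a), (b) and (c). The Gauss--Markov source has $D(r)=2^{-2r}$ for $r\ge1$ \cite{berger}. Part (d) follows from Theorem 2 and from Theorem 3(b) with $r$ slightly above $R/2$.\medskip

The same conclusions hold for an explicit family. Take the nonbipartite $(b+1)$-regular Ramanujan graphs of Morgenstern \cite{morgenstern}, and let $G_N$ be the directed graphs that describe their non-backtracking walks. The girths tend to infinity, so the sequence is tree-like. The bound $\sigma_k\le(k+1)b^{(k+1)/2}$ follows from \cite[Section 3.5 and Proposition 8]{parz}.

Finally, take four letters, Hamming distortion and $R=1$, as in the example of \cite{kieffer}. For equiprobable independent letters, the eight-vertex graph considered there has distortion $452/1809\approx0.2499$. By Theorem 1, a sequence of graphs can be labelled to approach $D(1)\approx0.1893$ exactly when it is tree-like. Random graphs qualify. Cayley graphs of abelian groups do not, since none of their vertices is $2$-free. For stationary ergodic four-letter sources, Gray's theorem shows that shift registers achieve vanishing distortion at every entropy rate below one bit. By Theorem 4(b) and (c), the corresponding threshold for random graphs is exactly one half of a bit.

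\end{document}
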